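# The Price of Unknown Gaps in Trajectory-Level Experimental Design for Safety Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent moves under known stochastic dynamics and must label $m$ regions as safe or unsafe from binary observations, with error probability at most $\delta$. The best trajectory depends on the gaps between the safety parameters and the threshold, which are unknown. We determine the worst-case cost of this ignorance up to universal constants. Let $D$ be the diameter of the dynamics, and let $B$ be $D$ plus the optimal mission time of an agent that is told every gap. We give a policy with expected mission time

$$O\Big(B\,\ln\Big(2+\frac{\ln m}{\ln(1/\delta)}+\frac{mD}{B}\Big)\Big),$$

apart from an iterated logarithm that already arises for one region, and we prove a matching lower bound. The price is constant for long missions with polynomially small $\delta$. It is $\Theta(\ln\ln m)$ for long missions at fixed confidence, and $\Theta(\ln m)$ for the shortest missions. No mixing assumption is used.

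**Keywords:** Safety Labeling, Experiment Design, Controlled Markov Chains, Instance Optimality

## 1. Introduction

An autonomous system often has to find out where it can operate safely before it starts its task (Schreiter et al., 2015; Sui et al., 2015). Raghavan and Johansson (2026) pose this as trajectory design. Each region emits Bernoulli observations, and the agent should spend its time where the parameter is closest to $1/2$. Their analysis assumes that every region is one step away and that the estimated gaps are close to the true ones. With real motion constraints, one route can serve many regions together, but the agent may learn which regions need it only after it has chosen its route.

Without motion constraints this is a thresholding bandit (Locatelli et al., 2016). Sampling under Markov dynamics has been studied for estimation objectives and prescribed visit counts (Tarbouriech and Lazaric, 2019; Tarbouriech et al., 2021; Mutný et al., 2023; Gu et al., 2026). For identification with unknown gaps there are two main methods. Tracking is optimal as $\delta\to0$ on a fixed instance (Garivier and Kaufmann, 2016), and has been adapted to single trajectories (Al Marjani et al., 2021). Phased elimination works at every $\delta$, but pays for a separate design at each scale of gaps (Fiez et al., 2019; Mason et al., 2022; Wagenmaker and Jamieson, 2022; Al-Marjani et al., 2023). An inherent cost of unknown gaps is known for fixed-budget best-arm identification (Carpentier and Locatelli, 2016). To our knowledge, the cost created by motion constraints has not been determined.

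We consider arbitrary finite communicating dynamics. Our benchmark is the best policy that knows every gap, but no label. It may use its whole history, stop adaptively, and divide the error probability among the regions as it wishes. All travel time is counted on both sides.

Theorems 7 and 10 show that the optimal worst-case ratio to this benchmark is the logarithm displayed in the abstract. The algorithm combines maximal lotteries from voting theory (Fishburn, 1984), multiplicative weights (Freund and Schapire, 1997), and the separation of exploration from verification (Karnin, 2016). The results concern mission time, and we do not bound planning time.

Section 2 states the problems. Section 3 solves the design problem and gives the algorithm. Section 4 proves the upper and lower bounds, and Section 5 lists open questions.

## 2. Problem Formulation

Subsection 2.1 introduces the model and the benchmark, and subsection 2.2 poses the two problems. The letters $c,C$ denote positive universal constants that may change between occurrences.

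### 2.1. Model

A *system* consists of a known finite controlled Markov chain, an initial state $x_0$, and $m\ge2$ disjoint nonempty sets of states called regions. A step that starts in region $\ell$ yields an independent Bernoulli$(p_\ell)$ observation. States outside the regions yield nothing. The agent then chooses an action and moves, by a transition law that does not depend on $p$.

The diameter $D$ is the least positive integer such that any state can be reached from any other in at most $D$ expected steps. We assume that it is finite. Raghavan and Johansson (2026) treat the case of one state per region and $D=1$.

Write $p_\ell=\frac12+y_\ell\beta_\ell$, with label $y_\ell\in\{-1,+1\}$ and gap $0<\beta_\ell\le\frac14$. The label $+1$ means `SAFE`. Larger gaps can be brought into this range by replacing each observation with a fair coin with probability $1/2$. Our upper bounds then apply with the halved gaps. Throughout,

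$$0<\delta\le\tfrac1{10},\qquad L_0=\ln(1/\delta),\qquad \lambda=\ln\ln(1/\beta_{\min}).$$

**Definition 1** *A policy chooses actions, a stopping time $\tau$ and labels, using its history and private randomness. It is $\delta$-correct if, for every $p$, it stops almost surely and all its labels are right with probability at least $1-\delta$. It is informed for $\beta$ if this is required only of the $2^m$ vectors $p$ with gaps $\beta$. Set*

$$\mathsf{OPT}=\inf_{\text{informed policies}}\ \max_y\ \mathbb E_{y,\beta}\,\tau,\qquad B=\mathsf{OPT}+D.$$

Thus $B$ allows for an optimal informed mission and a return to $x_0$.

Let $N_\ell$ count the observations from region $\ell$. Let $\mathcal M$ be the polytope of vectors $\mu$ that list the region probabilities under a stationary distribution of some stationary state-feedback policy. For any policy with $\mathbb E\tau<\infty$, there is $\mu\in\mathcal M$ with

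$$\mathbb EN_\ell\le(\mathbb E\tau+D)\mu_\ell\quad\text{for all }\ell.\tag{1}$$

To see this, append a return to $x_0$. The expected state–action counts of the closed trip satisfy flow balance, and normalizing them gives a stationary distribution.

### 2.2. Problem Description

A *plan of length $b$* is a randomized policy that starts at $x_0$, runs for $b$ steps and ignores the observations. Shorter plans can be padded. To *execute* a plan, the agent returns to $x_0$, discards the observations made on the way, and runs it. Given the trajectory, the observations in each region are i.i.d., so Hoeffding's inequality applies to their mean $\widehat p_\ell$. We put $\widehat p_\ell=\frac12$ if $N_\ell=0$.

Since the required counts are unknown, we ask for a plan that competes with every other plan, region by region.

**Problem 1** *Given weights $w_\ell\ge0$ and a length $b$, solve*

$$\max_\pi\ \min_{\pi'}\ \sum_\ell w_\ell\,\mathbb P\big(N_\ell^\pi\ge N_\ell^{\pi'}\big),$$

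*where $\pi$ and $\pi'$ are plans of length $b$, run independently.*

Call $p$ *$\rho$-admissible* if $B\ge\rho D$ and $\beta_{\min}\ge\exp(-\ln^3(m/\delta))$. The first condition bounds the mission length from below. The second sets aside the iterated-logarithm cost of very small gaps, which is present even for one coin (Farrell, 1964).

**Problem 2** *For $1\le\rho\le m$, determine*

$$\mathsf{Price}(m,\delta,\rho)=\sup_{\text{systems}}\ \inf_{\delta\text{-correct policies}}\ \sup_{\rho\text{-admissible }p}\ \frac{\mathbb E_p\tau}{B}.$$

The answer will be of the order of

$$\Pi(\rho)=\ln\Big(2+\frac{\ln m}{L_0}+\frac m\rho\Big).$$

## 3. Algorithm

We first solve Problem 1, and then build the labeling policy from its solutions, which we call *fair plans*.

**Proposition 2** *A fair plan $\pi$ exists. For every plan $\pi'$ of length at most $b$ and all numbers $n_\ell$,*

$$\sum_\ell w_\ell\,\mathbb P(N^\pi_\ell\ge n_\ell)\ \ge\ \frac12\sum_\ell w_\ell-\sum_\ell w_\ell\,\mathbb P(N^{\pi'}_\ell<n_\ell).$$

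**Proof** Plans are mixtures of finitely many deterministic plans, so the minimax theorem applies. Against any $\pi'$, an independent copy of $\pi'$ earns at least $\frac12\sum w_\ell$ by symmetry. The value of the game is therefore at least this amount. Finally,

$$\mathbb P(N_\ell^\pi\ge n_\ell)\ge\mathbb P(N^\pi_\ell\ge N^{\pi'}_\ell)-\mathbb P(N^{\pi'}_\ell<n_\ell).\qquad\blacksquare$$

The algorithm works in *stages*. A stage starts with the set $A$ of unlabeled regions, where $k=|A|$, and aims to leave at most $q$ of them unlabeled. Its parameters depend on the phase.

| Phase | Target $q$ | Reports $h$ | Rounds $R$ | Base budget $b_0$ |
|---|---|---|---|---|
| I | $k/2$ | $1$ | $50$ | $D$ |
| II | $k/\ln(ek)$ | $1$ | $50+\lceil6\ln\ln(ek)\rceil$ | $kD$ |
| III | $\sqrt{k\delta}$ | $1+\lfloor\frac14\ln k\rfloor$ | $50h$ | $khD$ |

Table 1: Parameters of a stage.

A stage makes attempts $t=1,2,\dots$ until one succeeds. Attempt $t$ uses

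$$b=2^tb_0,\qquad \sigma=5R/h,\qquad \Gamma=3\ln(kt/\delta).$$

Counts and means always refer to the plan just executed.

**Algorithm 1: Labeling by fair plans**

*One attempt.*

1. **Pilot.** Set $v_\ell=0$ for $\ell\in A$. For $r=1,\dots,R$:
   - Give weight $2^{-v_\ell}$ to each $\ell\in A$ with $v_\ell<h$, and weight zero to all other regions. Let $k_r$ be the number of positive weights.
   - If $k_r=0$, end the pilot. If $k_1+\dots+k_r>1000kh$, the attempt fails.
   - Execute a fair plan of length $\lceil b/R+bk_r/(kh)\rceil$.
   - Each region of positive weight with $N_\ell(\widehat p_\ell-\frac12)^2\ge2\sigma$ *reports* the number $|\widehat p_\ell-\frac12|$, and its $v_\ell$ increases by one.
2. **Design.** Let $\widehat\beta_\ell$ be a median of the reports of $\ell$ if $v_\ell=h$, and zero otherwise. Call $\ell\in A$ *short* if $N_\ell\widehat\beta_\ell^2<8\Gamma$. Execute a plan of length $b$ that maximizes the probability of having at most $q/2$ short regions.
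3. **Test.** Propose the label $\operatorname{sign}(\widehat p_\ell-\frac12)$ for each $\ell\in A$ with $2N_\ell(\widehat p_\ell-\frac12)^2\ge\Gamma$. If at most $q$ regions of $A$ have no proposal, the attempt succeeds and the proposals become final. Otherwise discard them.

*Schedule.* Repeat Phase I stages until an attempt with $2^t>k$ is called for, and do not run that attempt. Then run one Phase II stage, followed by Phase III stages. Stop as soon as $A$ is empty.

Phase I halves $A$ while separate trips to all its regions are too expensive. Phase II makes room for a logarithmic number of trips per region. Each Phase III stage halves $\ln(k/\delta)$.

## 4. Analysis

We first describe the benchmark, then analyze Algorithm 1, and then prove the lower bounds. The first lemma shows that any stationary allocation can be followed, however slowly its chain mixes.

**Lemma 3** *For $\mu\in\mathcal M$, $n>0$ and a nonempty set $A'$ of regions, some plan of length at most $C(n+|A'|D)$ satisfies $\mathbb P(N_\ell\ge n\mu_\ell)\ge0.9$ for each $\ell\in A'$.*

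**Proof** A *segment* travels to a chosen state and then follows a chosen policy for $D$ steps. Only these $D$ steps are counted. Let $g_\ell$ be the largest expected count of region $\ell$ in a segment. From any time within a segment, the expected remaining count is at most $g_\ell$. Expanding the square, the count $W$ of any segment satisfies $\mathbb EW^2\le2g_\ell\,\mathbb EW$.

Run $\lceil2n/D\rceil$ segments of the stationary policy that realizes $\mu$, each started from an independent stationary state. For each $\ell\in A'$, add $160$ segments that attain $g_\ell$. The segments are independent. So the total count $W_\ell$ has mean at least $\max\{2n\mu_\ell,160g_\ell\}$ and variance at most $2g_\ell\,\mathbb EW_\ell$. Chebyshev's inequality gives $\mathbb P(W_\ell<\frac12\mathbb EW_\ell)\le0.05$.

Each segment takes at most $2D$ expected steps, including travel. Cutting off the run at twenty times the resulting bound loses probability at most $0.05$. ■

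Define

$$\mathsf H=\min\Big\{n:\ \sum_\ell e^{-n\mu_\ell\beta_\ell^2}\le\delta\ \text{ for some }\mu\in\mathcal M\Big\},\qquad T^*=\min_{\mu\in\mathcal M}\max_\ell\frac1{\mu_\ell\beta_\ell^2}.$$

Then $T^*L_0\le\mathsf H\le T^*\ln(m/\delta)$. The quantity $\mathsf H$ is a constrained analogue of the gap-entropy allocation of Chen et al. (2017) and the oracle allocation of Ouhamma et al. (2021).

**Proposition 4** *We have $\mathsf H/134\le B\le C(\mathsf H+mD\ln m)$.*

**Proof** Fix an informed policy with expected time at most $2\,\mathsf{OPT}$ for every $y$, and draw $y$ uniformly. Let $Z_\ell$ be the log-likelihood ratio of $y_\ell=1$ against $y_\ell=-1$ at the stopping time. Its increments have magnitude $\ln\frac{1+2\beta_\ell}{1-2\beta_\ell}\le5\beta_\ell$. Given $y$, their mean has magnitude

$$\mathrm{kl}(\tfrac12+\beta_\ell,\tfrac12-\beta_\ell)\le10\beta_\ell^2.\tag{2}$$

The likelihood factors over the regions, so the labels are independent given the history. With $S=\sum_\ell e^{-|Z_\ell|}$, the conditional probability that all answers are right is at most $\prod_\ell(1+e^{-|Z_\ell|})^{-1}\le1/(1+S)$. Hence $\mathbb E[S/(1+S)]\le\delta$. By Markov's inequality, the event $\mathcal G=\{S\le2.5\delta\}$ satisfies

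$$\mathbb P(\mathcal G)\ge\tfrac12,\qquad \sum_\ell e^{-2|Z_\ell|}\le S^2\le\delta\ \text{ on }\mathcal G.\tag{3}$$

The conditional mean of $y_\ell$ is $\tanh(Z_\ell/2)$, which has magnitude at least $3/5$ on $\mathcal G$. Wald's identity gives

$$10\beta_\ell^2\,\mathbb EN_\ell\ge\mathbb E[y_\ell Z_\ell]=\mathbb E[Z_\ell\tanh(Z_\ell/2)]\ge0.3\,\mathbb E\big[|Z_\ell|\,\big|\,\mathcal G\big].$$

By (3) and Jensen's inequality, $\sum_\ell\exp(-67\beta_\ell^2\,\mathbb EN_\ell)\le\delta$. Now (1) gives $\mathsf H\le134B$.

For the upper bound, let $\mu$ attain $\mathsf H$ and put $u=\lceil\ln m\rceil$. Repeat the plan of Lemma 3, with $n=\mathsf H/u$ and all regions, until each region has met its target $u$ times. For $j\ge2u$, more than $j$ repetitions are needed with probability at most $m2^j10^{-j/2}$. The expected number is therefore $O(u)$. At the end $N_\ell\ge\mathsf H\mu_\ell$ for all $\ell$. The stopping rule ignores the observations, so majority votes err with probability at most $\delta$ by Hoeffding's inequality. ■

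For the next two lemmas, fix a set $A$ of $k\ge1$ regions and put

$$L=\ln(k/\delta),\qquad \epsilon=10^{-6}\sqrt\delta\,k^{1/4}.$$

We will use the following counting fact:

$$\sum_\ell e^{-z_\ell}\le\delta\quad\Longrightarrow\quad\#\{\ell:z_\ell<L/100\}\le\epsilon/2.\tag{4}$$

Indeed, the count is at most $\delta e^{L/100}$, so it is zero when $L<230$. Otherwise use $\delta\le\sqrt\delta\,k^{1/4}e^{-L/4}$.

**Lemma 5** *For every $s>0$ there is a plan of length at most $CB(1+s/L)$ such that, with probability at least $0.9$, at most $\epsilon$ regions of $A$ have $N_\ell\beta_\ell^2<s$.*

**Proof** Run the informed policy from Proposition 4 on the real dynamics, but feed it privately simulated observations with gaps $\beta$ and uniformly random labels. This run ignores the real observations.

During the first $10^{-8}L\beta_\ell^{-2}$ simulated observations of region $\ell$, the drift of its log-likelihood ratio is at most $L/400$, by (2). By Hoeffding's maximal inequality, the magnitude of this ratio reaches $L/200$ in that period with probability at most $2e^{-2L}$. The union of these events over $A$ has probability at most $0.02$. Together with (3) and (4), this shows that with probability at least $0.48$ the run is *good*, meaning that all but $\epsilon/2$ regions of $A$ have $N_\ell\beta_\ell^2\ge10^{-8}L$.

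Make $K=\lceil200+10^9s/L\rceil$ independent runs, returning to $x_0$ after each. By Chebyshev's inequality, at least $K/5$ are good with probability at least $0.95$. At most $\epsilon$ regions miss their count in more than half of the good runs. Every other region of $A$ has total $N_\ell\beta_\ell^2\ge10^{-9}KL\ge s$.

The expected duration is at most $2KB$. Cutting off after $\lceil40KB\rceil$ steps loses probability at most $0.05$. ■

The algorithm never needs to find the plans of Lemmas 3 and 5. They serve only as competitors to the plans it chooses.

**Lemma 6** *An attempt has expected duration at most $Cb$. There is a universal $C_0>2$ such that, given the past, it succeeds with probability at least $3/4$ whenever*

$$b\ge C_0\Big(b_0+B\Big(1+\frac{\ln t}L\Big)\Big).\tag{5}$$

**Proof** In every phase, Table 1 gives

$$RD\le Cb_0,\qquad R\sigma\le CL,\qquad 2^{h-1}\epsilon\le10^{-6}\sqrt{k\delta}\le10^{-6}q.$$

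The plans of an attempt have total length at most $1002b+R$, and the returns take at most $(R+1)D$ expected steps. This proves the first claim.

Now assume (5). We analyze the pilot without its limit on $\sum k_r$, and then bound the probability that the limit is exceeded.

*Accuracy.* Call a round *faulty* for $\ell$ if $N_\ell(\widehat p_\ell-p_\ell)^2>\sigma/2$. Given the past, this has probability at most $2e^{-\sigma}$. In a round that is not faulty:

- any report lies in $[\frac23\beta_\ell,2\beta_\ell]$;
- a region of positive weight with $N_\ell\beta_\ell^2\ge5\sigma$ does report.

A median of $h$ reports lies outside this interval only if at least $h/2$ rounds are faulty. That has probability at most $2^R(2e^{-\sigma})^{h/2}\le e^{-R}$.

*Progress.* Let $\Psi_r$ be the total weight after round $r$, so $\Psi_0=k$. We claim that some plan $\pi'$ that fits in round $r$ satisfies

$$\sum_\ell w_\ell\,\mathbb P\big(N^{\pi'}_\ell\beta_\ell^2<5\sigma\big)\le0.1\Psi_{r-1}+\epsilon.\tag{6}$$

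In Phase I, use Lemma 5 with $s=5\sigma$. The plan has length $O(B)$, and all weights are at most one.

In Phases II and III, let $\mu$ attain $\mathsf H$. By (4), all but $\epsilon$ regions have $\mathsf H\mu_\ell\beta_\ell^2\ge L/100$. Apply Lemma 3 to the regions of positive weight, with $n=500\sigma\mathsf H/L$. By Proposition 4 the length is at most $C(\sigma B/L+k_rD)$. Since $R\sigma\le CL$ and $b_0=khD$, the plan fits when $C_0$ is large. This proves (6).

By Proposition 2, the expected weight of the regions that report is at least

$$(\tfrac12-0.1-2e^{-\sigma})\Psi_{r-1}-\epsilon\ge\Psi_{r-1}/3-\epsilon.$$

A report removes at least half of a region's weight. Therefore $\mathbb E\Psi_r\le\frac56\mathbb E\Psi_{r-1}+\epsilon/2$, and

$$\mathbb E\Psi_r\le(5/6)^rk+3\epsilon.\tag{7}$$

In Phases I and III, $\sum k_r\le50kh$ always. In Phase II, $k_r=\Psi_{r-1}$, so (7) gives $\mathbb E\sum k_r\le6k+3\epsilon R\le10k$. The limit is thus exceeded with probability at most $0.01$.

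Let $U$ count the regions of $A$ with $\widehat\beta_\ell\notin[\frac23\beta_\ell,2\beta_\ell]$. A region with fewer than $h$ reports has weight at least $2^{1-h}$. Hence

$$\mathbb EU\le2^{h-1}\mathbb E\Psi_R+ke^{-R}\le2^hk(5/6)^R+3\cdot10^{-6}q.$$

We have $(5/6)^{50}<1.1\cdot10^{-4}$. So the first term on the right is at most $5\cdot10^{-4}q$ in Phases I and II. In Phase III it is at most $0.013$, because $k\le e^{4h}$. As $U$ is an integer,

$$\mathbb P(U>q/4)\le\frac{\mathbb EU}{\max\{1,q/4\}}\le0.02.$$

*Test.* Condition on a completed pilot with $U\le q/4$. Since $\Gamma=3(L+\ln t)$, the plan of Lemma 5 with $s=18\Gamma$ has length at most $b$. With probability at least $0.9$ it leaves at most $U+\epsilon\le q/2$ regions short. The plan chosen in Step 2 does at least as well.

A region that is neither short nor counted by $U$ has $N_\ell\beta_\ell^2\ge2\Gamma$. It receives no proposal with probability at most $e^{-\Gamma}$, and $ke^{-\Gamma}\le0.001$. Outside these events, at most $q/2+U\le q$ regions have no proposal. The total failure probability is at most $0.01+0.02+0.1+0.001<1/4$. ■

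**Theorem 7 (Labeling without the gaps)** *Algorithm 1 is $\delta$-correct on every system, and for every $p$,*

$$\mathbb E_p\tau\le CB\Big(\Pi(B/D)+\frac\lambda{L_0}\Big).$$

**Proof** A region receives a wrong proposal in a given attempt with probability at most $e^{-\Gamma}$. Each phase contains at most one attempt for each pair $(k,t)$. The error probability is therefore at most $3\sum_{k,t}k(\delta/kt)^3\le6\delta^3\le\delta$. Almost sure termination follows from the time bound, which we prove next.

*Phase I.* Every attempt that is run has $\ln t\le L$, so (5) holds once $b\ge3C_0B$. Budgets double, while each such attempt fails with probability at most $1/4$. The budgets called for in one stage, including a final one that is not run, thus have expected sum at most $CB$. Their sum is also at most $4kD$. Each completed stage halves $k$, so the expected sum over the phase is at most

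$$C\sum_{i\ge0}\min\{B,\,2^{-i}mD\}\le CB\ln(2+mD/B).\tag{8}$$

Let $k_{\rm I}$ be the number of regions left after Phase I. The last budget called for exceeds $k_{\rm I}D$, so (8) also bounds $\mathbb E[k_{\rm I}D]$.

*One later stage.* Let $t^*$ be the first $t$ that satisfies (5). All larger $t$ satisfy it too. By Lemma 6 and the minimality of $t^*$, the conditional expected duration of the stage is at most

$$C2^{t^*}b_0\le C\big(b_0+B+B\ln t^*/L\big).\tag{9}$$

Minimality and $b_0\ge D$ also give $t^*\le C\ln(2B/D)$. One observation from a specified region costs at most $D+1$ expected steps, so $B/D\le1+2m\lceil\beta_{\min}^{-2}\ln(m/\delta)\rceil$. Consequently,

$$\ln t^*\le\Lambda:=C+\ln\ln(m/\delta)+\lambda.$$

*Summation.* In Phase III, $L$ is at least halved from one stage to the next, and always $L\ge L_0$. So there are at most $1+\log_2(1+\ln m/L_0)$ such stages, and their values of $1/L$ sum to at most $2/L_0$.

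The Phase II target ensures that the first Phase III stage has $b_0\le k_{\rm I}D$. After that, $b_0$ shrinks by a factor of at least three per stage. Summing (9) over Phases II and III and adding (8) gives

$$\mathbb E_p\tau\le CB\big(\Pi(B/D)+\Lambda/L_0\big).$$

The proof is completed by the inequality

$$\frac{\ln\ln(m/\delta)}{L_0}=\frac{\ln L_0+\ln(1+\ln m/L_0)}{L_0}\le C\ln\Big(2+\frac{\ln m}{L_0}\Big).\tag{10}$$

■

For the lower bounds we use Pinsker's inequality and three standard facts (see Kaufmann et al., 2016, for the change-of-measure method):

- $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$.
- $\mathbb P(F)\ln(1/\mathbb Q(F))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$ for every event $F$.
- Every informed policy has $10\beta_\ell^2\,\mathbb EN_\ell\ge\mathrm{kl}(0.9,0.1)\ge1$, by (2).

The first construction is a one-way ring on which slowing down raises the chance of entering a region. Only a few regions can be given a slow speed. A hard region has to be distinguished from many easier ones before each reduction in speed, and these waiting times add up.

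**Lemma 8** *Suppose that $\ln m/L_0$ exceeds a sufficiently large universal constant. Then $\mathsf{Price}(m,\delta,\rho)\ge c\ln(\ln m/L_0)$.*

**Proof** *The system.* Put

$$J=\lfloor\tfrac12\log_8(\ln m/L_0)\rfloor,\qquad s=\lceil\ln m\rceil,\qquad n=1000\lceil\rho\rceil s^J.$$

For $1\le j\le J$, put

$$a_j=8^{1-j}\ln m,\qquad \gamma_j=s^{j-J},\qquad d_j=\max\{1,me^{-2a_j}\},\qquad \Delta_j^2=\frac{a_j}{n\gamma_j}.$$

Then $a_J\ge\max\{L_0,\sqrt{\ln m}\}$. The hypothesis makes $m$ large. We may therefore assume that $2\le J\le s$ and that $e^{a_J/4}$ exceeds any fixed multiple of $s^2$. Also $d_1=1$, and $d_j=me^{-2a_j}$ for $j\ge2$.

There are $m$ stations on a directed ring. Region $i$ is one additional state, which leads to station $i+1$. At station $i$, action $j$ departs with probability $1/d_j$ and otherwise waits. A departure enters region $i$ with probability $\gamma_j$, and otherwise goes straight to station $i+1$. A lap takes at least $m$ steps, and $D\le3m+1$.

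*The instances.* All regions are safe. Each is independently assigned a class $j_i$ and the gap $\Delta_{j_i}$. Class $j\ge2$ has probability $e^{a_j}/(2m)$. Class $1$ has the remaining probability, which is at least $\frac12=e^{a_1}/(2m)$.

All gaps satisfy $1/n\le\beta_i^2\le1/(1000\rho)$. An informed policy thus needs at least $100\rho$ expected observations of region $1$, and gets at most one per lap. Since also $n\le m^2$, every instance is $\rho$-admissible.

Let $Q=\sum_ie^{-2a_{j_i}}$. An informed agent can use action $j_i$ at station $i$ for $n(3+\lceil Q\rceil)$ laps and take majority votes. Its counts are binomial, so its error probability is at most

$$\sum_i\mathbb Ee^{-2N_i\beta_i^2}\le\sum_ie^{-(3+Q)a_{j_i}}\le Qe^{-(1+Q)a_J}\le\delta.$$

A lap takes at most $m(2+Q)$ expected steps. Hence $B\le Cnm(1+Q)^2$. The terms of $Q$ are independent and lie in $[0,1]$, and $\mathbb EQ\le\sum_je^{-a_j}\le1$. It follows that $\mathbb EB\le Cnm$, even if the class of one region is fixed.

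Take a $\delta$-correct policy, and let $\kappa$ be its largest ratio $\mathbb E_p\tau/B$ on these instances. We may assume $\kappa\le J$. Let $\mathbb P$ be the law under random classes. Let $\mathbb P_j$ be the law obtained by choosing a uniform region $I$ and setting its class to $j$. Under each of these laws the expected mission time is at most $C\kappa nm$.

*Slow speeds are rarely used early.* Put $M_0=0$ and $M_j=n\gamma_j/1000=\lceil\rho\rceil s^j$. For $j<J$, let $F_{i,j}$ be the event that region $i$ is entered at least $M_j$ times, and that at least a third of the first $M_j$ entries come from actions above $j$.

A step with such an action produces an entry with probability at most $\gamma_{j+1}/d_{j+1}$. Therefore

$$\frac{M_j}3\sum_i\mathbb P(F_{i,j})\le\frac{\gamma_{j+1}}{d_{j+1}}\,C\kappa nm.$$

Dividing by $m$ times the probability of class $j$ gives

$$\mathbb P_j(F_{I,j})\le C\kappa s\,e^{2a_{j+1}-a_j}=C\kappa s\,e^{-3a_j/4}\le e^{-a_j/2}.$$

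The event $F_{I,j}$ depends on the class of $I$ only through the first $M_j$ observations there. For these observations, the divergence of $\mathbb P_J$ from $\mathbb P_j$ is at most $6M_j\Delta_j^2=0.006a_j$. Thus

$$\mathbb P_J(F_{I,j})\le\frac{0.006a_j+\ln2}{a_j/2}\le0.1.$$

*The waiting times add.* We have $M_{J-1}\Delta_J^2\le0.001$. By (2) and Pinsker's inequality, flipping the label of $I$ changes the law of its first $M_{J-1}$ observations by less than $0.1$ in total variation. The policy is correct under both labels. So under $\mathbb P_J$ it stops with fewer than $M_{J-1}$ entries into $I$ with probability at most $2\delta+0.1\le0.3$.

Fix $j<J$. With $\mathbb P_J$-probability at least $0.6$, region $I$ is entered $M_j$ times and $F_{I,j}$ fails. Then at least $M_j/3$ of the entries numbered $M_{j-1}+1,\dots,M_j$ come from actions at most $j$. A departure under such an action enters the region with probability at most $\gamma_j$. Hence, while the entry count is in $[M_{j-1},M_j)$, the expected number of departures from station $I$ is at least $M_j/(5\gamma_j)=n/5000$.

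These $J-1$ periods are disjoint, and successive departures are at least $m$ steps apart. Therefore

$$C\kappa nm\ge m\big((J-1)n/5000-1\big),$$

which gives $\kappa\ge cJ$. ■

The condition $\rho\le m$ was used only to bound $\beta_{\min}$ from below. The loss on the ring thus persists for arbitrarily long missions.

The second construction makes the agent commit to whole routes. It embeds the prefix-guessing game known as LeadingOnes (Droste et al., 2006).

**Lemma 9** *If $m/\rho\ge2^{20}$, then $\mathsf{Price}(m,\delta,\rho)\ge c\ln(m/\rho)$.*

**Proof** Put

$$K=4\lceil\rho\rceil,\qquad d=\lfloor\log_2(m/K)\rfloor\ge16,\qquad M=\lceil200m^2\ln(m/\delta)\rceil.$$

Form $K$ groups of regions, each indexed by the words in $\{0,1\}^d$. Write $|a\wedge\ell|$ for the length of the longest common prefix of two words.

At $x_0$ the agent chooses a group and a word $a$. This starts a deterministic loop back to $x_0$, through states used by no other loop. The loop spends $M^{1+|a\wedge\ell|}$ steps in region $\ell$ of that group, and $M$ steps in each region that belongs to no group. All loops have the same length $T$, and $D\le2T$.

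Each group has a hidden word $a^*$, and its gaps are

$$\beta_\ell^2=\ln(m/\delta)\,M^{-1-|a^*\wedge\ell|}.$$

The remaining regions have $\beta_\ell^2=\ln(m/\delta)/M$. An informed agent needs only the loop $a^*$ in each group, so $B\le2KT$. It must also visit each group with probability at least $1-2\delta$, so $B\ge(0.8K-1)T\ge\rho D$. Since $\beta_{\min}^{-2}\le M^{d+1}$, these instances are $\rho$-admissible.

Draw all hidden words and labels uniformly, and fix a $\delta$-correct policy and a group. Define an *ideal process* by modifying the first $d$ loops in that group. In a loop with $j=|a\wedge a^*|<d$, replace the observations of the regions with $|\ell\wedge a^*|>j$ by fair coins. Each such region is observed $M^{1+j}$ times in the loop. The divergence of the real process from the ideal one is therefore at most $4dm\ln(m/\delta)/M\le0.02$. Their total variation distance is at most $0.1$.

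In the ideal process, such a loop reveals nothing about $a^*$ beyond its first $j+1$ bits. Suppose that these bits are disclosed. The remaining bits stay uniform, so each loop discloses at most two new bits in expectation. By Markov's inequality, $a^*$ is chosen among the first $\lfloor d/8\rfloor$ loops with probability at most $1/4$. Until it is chosen, these loops carry no information about the label of region $a^*$.

Let $E$ be the event that the policy stops after starting at most $\lfloor d/8\rfloor$ loops in the group. Its ideal error probability is at least $\frac12(\mathbb P_{\rm ideal}(E)-\frac14)$ and at most $\delta+0.1$. Hence $\mathbb P(E)\le3/4$ in the real process.

Each group thus receives at least $d/32$ loops in expectation. Averaged over the instances,

$$\mathbb E\tau\ge(Kd/32-1)T\ge KdT/64.$$

Since $B\le2KT$, some instance has ratio at least $d/128$. ■

**Theorem 10 (The price of unknown gaps)** *For all $m\ge2$, $\delta\le1/10$ and $1\le\rho\le m$,*

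$$c\,\Pi(\rho)\le\mathsf{Price}(m,\delta,\rho)\le C\,\Pi(\rho).$$

**Proof** An admissible instance has $\Pi(B/D)\le\Pi(\rho)$ and $\lambda\le3\ln\ln(m/\delta)$. Theorem 7 and (10) give the upper bound.

If the larger of $\ln m/L_0$ and $m/\rho$ exceeds a suitable constant, Lemma 8 or Lemma 9 gives the lower bound. Otherwise $\Pi(\rho)$ is bounded. In that case take unrestricted motion and all gaps equal to $1/(4\sqrt\rho)$. Then $D=1$ and $\mathsf{OPT}\ge\rho$. Every $\delta$-correct policy is also informed, so for some labels it needs expected time at least $\mathsf{OPT}\ge B/2$. ■

This solves Problem 2. The upper bound can also be written in terms of the usual design value $T^*$.

**Corollary 11** *Algorithm 1, run with $\delta/m$ in place of $\delta$, satisfies*

$$\mathbb E_p\tau\le C\big(T^*\ln(m/\delta)+mD\ln m\big)\Big(1+\frac\lambda{\ln(m/\delta)}\Big).$$

**Proof** At error level $\delta/m$ we have $B\,\Pi(B/D)\le B\ln(3+mD/B)\le2B+mD$ and $\mathsf H\le2T^*\ln(m/\delta)$. Apply Theorem 7 and Proposition 4. ■

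We close by comparing these bounds with the earlier approaches.

With unrestricted motion, $T^*=\sum_\ell\beta_\ell^{-2}$. Corollary 11 then gives the rate of Raghavan and Johansson (2026), plus the iterated logarithm, without assumptions on gap estimates or phase lengths. That special case also follows from standard bandit methods. Tracking can give a sharper constant as $\delta\to0$ on a fixed instance, but Theorem 10 shows that no policy has a bounded ratio uniformly in $m$ and $\delta$.

Phased elimination can lose a factor of order $\ln m$ where Algorithm 1 loses only a constant. To see this, modify the system of Lemma 9 as follows:

- Use one group, indexed by words of length $d$ over $16$ letters, so that $m=16^d$.
- Let loop $a$ spend $4^{|a\wedge\ell|}$ steps in region $\ell$.
- Set $\beta_\ell^{-2}=m4^{|a^*\wedge\ell|}$ and $\delta=1/m$.

An informed agent needs $O(m\ln m)$ loops, and by Theorem 7 so does Algorithm 1. Now consider the regions with $|a^*\wedge\ell|\ge j$. On average over them, any loop supplies at most $\sum_{i\ge j}4^i16^{j-i}\le2\cdot4^j$ observations per region. An elimination phase that gives each of them $\Omega(m4^j\ln m)$ fresh observations therefore takes $\Omega(m\ln m)$ loops, even with an optimal design. There are $d=\Theta(\ln m)$ such phases.

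## 5. Conclusion and Future Work

We determined, up to universal constants, how much longer safety labeling can take when the gaps are unknown. The loss has two sources. Hard regions must be found among many easier ones before the trajectory can favor them, and short missions leave few chances to change route. One policy attains the optimal worst-case ratio in both regimes.

Several questions remain. Our plans solve finite optimization problems that can be very large, so efficient versions for structured dynamics are needed. Lemma 9 uses regions with many states, and we do not know whether the term $m/\rho$ is necessary when each region is a single state. The corresponding price under unknown dynamics is also open.
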